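\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Universal Control with Guaranteed Transient Behavior and Zero Tracking Error for Time-Varying Strict-Feedback Systems: A Sharp Condition for Bounded Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When mismatched parameters vary fast and their effect does not vanish along the reference, zero-error tracking with bounded signals may be impossible even for a known plant. We determine how much of what is possible can be achieved without a model. The plants are strict-feedback systems of order $n$ with exactly measured state. Their drifts are unknown and merely measurable in time. Their control coefficients are unknown in size and sign but bounded away from zero, and the virtual ones are Lipschitz in time. For any vanishing funnel whose $n$th root is Lipschitz, one switching controller keeps the tracking error of every such plant in the funnel. The state and input are bounded whenever some bounded trajectory, chosen with knowledge of the plant and of the whole future, eventually stays within a fraction $c<1/2$ of the funnel. For recurrent data, such as periodic parameters and references, they are bounded if and only if zero-error tracking with bounded signals is possible by any means. For general data, no deterministic causal controller can reach the asymptotic fraction $1/2$, dispense with a prescribed rate, or bound its input by a function of the input needed with foresight.
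\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper studies tracking for the strict-feedback system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x_i=f_i(t,\underline x_i)+g_i(t,\underline x_i)x_{i+1},\quad 1\le i<n\\
\dot x_n=f_n(t,x)+g_n(t,x)u\\
e=x_1-r(t)
\end{array}\right.
\end{equation}
on $[0,T)$, where $n\ge2$, $0<T\le\infty$, $\underline x_i=[x_1,\dots,x_i]^\top\in\mathbb R^i$, $x=\underline x_n$, and $r$ is the reference. The state $x$ and the error $e$ are measured exactly. None of the bounds, constants or signs in the following assumptions is known to the controller.

\begin{assumption}[Bounded data]
The functions $f_i$ and $g_i$ are measurable in $t$. On each set $[0,T)\times[-R,R]^i$ they are bounded, and Lipschitz in $\underline x_i$ uniformly in $t$. The reference $r$ is bounded and Lipschitz.
\end{assumption}

\begin{assumption}[Control coefficients]
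Each $g_i$ has constant sign and $\inf|g_i|>0$. For $i<n$, $g_i$ is Lipschitz in $(t,\underline x_i)$ on each set $[0,T)\times[-R,R]^i$.
\end{assumption}

The class contains the \emph{parametric case} $f_i=\phi_i^\top(\underline x_i)\theta(t)$, $g_1=\dots=g_{n-1}=1$, $g_n=b(t)$, with smooth $\phi_i$ and bounded, arbitrarily fast $\theta$ and $b$. For $r=0$ and known regressors with $\phi_i(0)=0$, Chen and Astolfi \cite{CA} obtained regulation by congelation of variables. Ye and Song \cite{YS}, whose paper is our starting point, combined zero steady-state error and bounded input with a global performance funnel. Exponential and prescribed-time versions followed \cite{YWZS,YS2}. In these regulation results the uncertainty vanishes at the target.

A change of set point already destroys that property. Funnel control \cite{IRS}, prescribed performance control \cite{BR} and deadzone adaptation \cite{KKA} tolerate nonvanishing uncertainty if a residual error is accepted. Zero error has been obtained with vanishing funnels for relative degree one \cite{LT}, and for higher relative degree when the output derivatives are measured \cite{BIR,Lanza}. The integral designs \cite{Ver,GVKB} treat matched uncertainty with additional regularity. Higher-order sliding modes reject mismatched perturbations that are smooth enough and obey known bounds \cite{Lev,EF}. Asymptotic tracking has also been reported for bounded time-varying parameters \cite{Gol}, but some further condition is indispensable: in Section~\ref{sec:ex}, a square-wave parameter excludes it for every bounded trajectory. The natural question is therefore whether one controller can deliver guaranteed transients, zero error and bounded input \emph{whenever the plant at hand permits them}.

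We answer this question in terms of an index $c^*$. It is the infimum of the fractions of the funnel within which a bounded trajectory of the true plant can eventually stay. Such a trajectory may be chosen with full knowledge of the future, like the benchmark in competitive control \cite{GH}. No controller can succeed if $c^*>1$. We construct a single controller that always enforces the funnel and has bounded state and input whenever $c^*<1/2$ (Theorem~\ref{th:main}). The constant is sharp even if the model is known and the parameters are measured (Theorem~\ref{th:lim}). For recurrent data the gap between $1/2$ and $1$ disappears, and the controller succeeds exactly when the task is feasible (Theorem~\ref{th:rec}).

The construction has three parts: $i)$ the deviation from the unknown feasible trajectory is treated as an integrator chain with a noisy output; $ii)$ a compensator passes this noise with peak gain close to one; and $iii)$ the loop is enlarged one integrator at a time, with its bandwidth first raised and then slowly lowered. The last part is the main new device. It reaches the feasible trajectory from inside an arbitrarily narrow funnel, with no growth condition on the drifts. We combine it with the barrier cascade of \cite{BR}, the sign-probing gain of \cite{BIR}, high-gain scaling \cite{KP}, and a switching search in the tradition of \cite{Mar,MD}.

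To our knowledge, the earlier zero-error results need the mismatched terms to be absent, to vanish at the target, or to be smooth. The condition here is feasibility with a margin, and it covers plants that no bounded input can keep exactly on the reference.

\section{Preliminaries}
Throughout, $|\cdot|$ is the maximum norm and solutions are absolutely continuous. Bounds and upper limits of measurable functions are essential ones. Limits in time are taken as $t\to T$.

\subsection{Performance Function \& Feasibility Index}
\begin{definition}
A \emph{performance function} is $\beta=h^n$, where $h:[0,T)\to(0,\infty)$ is Lipschitz with a constant $H\ge1$ and $h(t)\to0$.
\end{definition}

\begin{remark}
Examples are $(1+t)^{-a}$, $\exp(-at)$ with $a>0$, and $\exp(-\exp t)$ for $T=\infty$, and $(T-t)^n$ for $T<\infty$. Funnels of infinite initial width, as in \cite{YS}, are also covered. Suppose that $\bar\beta>0$, $\bar\beta(0^+)=\infty$, $\bar\beta\to0$, and $\bar\beta^{1/n}$ is Lipschitz on $[t,T)$ for each $t>0$. Then $\beta=\min\{\bar\beta,|e(0)|+1\}$ is a performance function with $|e(0)|<\beta(0)$, and it equals $\bar\beta$ near $T$.
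\end{remark}

The function $h$ is bounded, so $\beta$ is Lipschitz. If $T<\infty$, then $h(t)\le H(T-t)$. Hence the \emph{clock}
\begin{equation}
\sigma(t)=\int_0^t\frac{ds}{h(s)}
\end{equation}
tends to infinity in all cases. Since $|d\ln h/d\sigma|\le H$, on an interval of one clock unit that starts with $h=h_0$ we have
\begin{equation}\label{unit}
h_0\exp(-H)\le h\le h_0\exp(H).
\end{equation}
The length of such an interval is at least $h_0\exp(-H)$.

\begin{definition}
A \emph{comparison trajectory} is a solution $x^*$ of (\ref{sys}) on some interval $[t^*,T)$, with any initial state and a measurable input $u^*$, such that $x^*$ and $u^*$ are bounded. The \emph{feasibility index} is
\begin{equation}
c^*=\inf_{(x^*,u^*)}\ \limsup_{t\to T}\frac{|x_1^*(t)-r(t)|}{\beta(t)}\in[0,\infty].
\end{equation}
\end{definition}

\subsection{Two Useful Lemmas}
The first lemma makes $x_m$ follow a signal $\chi$ within a tolerance $\rho>0$, both locally Lipschitz. It is a variant of the arguments in \cite{BR,BIR}. For $|z|<1$ let
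\[
\mathcal N(z)=\frac{z}{1-z^2}\cos\frac{z}{1-z^2}.
\]
This function is odd and takes arbitrarily large values of both signs as $z\to1$. Starting from a time $t_0$ with $|x_m(t_0)-\chi(t_0)|<\rho(t_0)$, set
\begin{equation}\label{casc}
\begin{aligned}
&z_m=\frac{x_m-\chi}{\rho},\qquad u=\mathcal N(z_n),\\
&z_{i+1}=\frac{x_{i+1}-\mathcal N(z_i)}{\rho_{i+1}},\quad m\le i<n,
\end{aligned}
\end{equation}
with the constants $\rho_{i+1}=1+|x_{i+1}(t_0)-\mathcal N(z_i(t_0))|$.

\begin{lemma}\label{lem:casc}
Let (\ref{sys}), (\ref{casc}) have a solution with all $|z_i|<1$ on $[t_0,t')$, where $t'\le T$. Suppose that $\underline x_{m-1},\chi,\dot\chi,\rho,\dot\rho$ are bounded there, and that $m=n$ or $\inf\rho>0$. Then $\sup|z_i|<1$ for $m\le i\le n$, and $x,u$ are bounded on $[t_0,t')$.
\end{lemma}

\textit{Proof:} We have $\rho\dot z_m=g_m\mathcal N(z_m)+v$, where
\[
v=f_m-\dot\chi-\dot\rho z_m+g_m\rho_{m+1}z_{m+1}
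\]
and the last term is absent if $m=n$. Since $\underline x_m$ is bounded, so is $v$. By Assumption 2 there is $\bar z\in(|z_m(t_0)|,1)$ such that $g_m\mathcal N(z)<-\sup|v|$ at all times and for all $z$ near $\bar z$. Thus $z_m$ decreases whenever it is near $\bar z$. By oddness it increases whenever it is near $-\bar z$. Hence $|z_m|\le\bar z$ and $\mathcal N(z_m)$ is bounded.

If $m<n$, then $\inf\rho>0$ makes $\dot z_m$ bounded, and with it the derivative of $\mathcal N(z_m)$. The argument then repeats with $(m+1,\mathcal N(z_m),\rho_{m+1})$ in place of $(m,\chi,\rho)$. $\hfill\blacksquare$

The second lemma supplies the compensator. For integers $k\ge2$ and $2\le m\le n$, put $\epsilon=2^{-n-3}k^{-2}$ and fix a minimal realization $(F,B,J)$ with
\begin{equation}\label{comp}
J(sI-F)^{-1}B=-\frac{(s+\epsilon)^{m-1}}{(1+\epsilon s)^m}.
\end{equation}
With a prime denoting $d/d\tau$, consider
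\begin{equation}\label{lin}
\begin{aligned}
\xi_i'&=\xi_{i+1}+d_i,\quad 1\le i<m,\\
\xi_m'&=\gamma J\zeta+d_m,\\
\zeta'&=F\zeta+B(\xi_1+\nu),
\end{aligned}
\end{equation}
where $\gamma(\tau)\in[1/k,k]$ is Lipschitz. Write $X=(\xi,\zeta)$, let $\|\cdot\|$ be the supremum over $[0,\tau]$, and put $\delta=\|d\|+\|\gamma'\|\,\|X\|$.

\begin{lemma}\label{lem:lin}
There is $C_k\ge1$, depending only on $n$, $k$ and the chosen realizations, such that
\begin{equation}\label{la}
|X(\tau)|\le C_k\max\{|X(0)|,\|\nu\|,\delta\}.
\end{equation}
If $\zeta(0)=0$, then also
\begin{equation}\label{lb}
\begin{aligned}
|\xi_1(\tau)|\le{}&(1+1/k)\max\{|\xi_1(0)|,\|\nu\|\}\\
&+C_k\max\{|\xi_2(0)|,\dots,|\xi_m(0)|,\delta\}.
\end{aligned}
\end{equation}
\end{lemma}

\textit{Proof:} First let $\gamma$ be constant. For a stable proper transfer function, let $\|\cdot\|_1$ be the total variation of its impulse response. This norm is submultiplicative and dominates the modulus on $\operatorname{Re}s\ge0$. The functions $q_1=s/(s+\epsilon)$ and $q_2=1/(1+\epsilon s)$ have norms $2$ and $1$. Summing two geometric series gives
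\[
sq_1^{m-1}+\gamma q_2^m=(s+\gamma)(1-E),
\]
\[
E=\frac{\epsilon}{s+\gamma}\sum_{j=1}^{m-1}q_1^j+\frac{\epsilon\gamma s}{s+\gamma}\sum_{j=1}^{m}q_2^j.
\]
Hence $\|E\|_1\le(2^m+2m)k\epsilon\le1/(4k)$. Up to a constant factor, the characteristic polynomial of (\ref{lin}) is
\[
\begin{aligned}
&s^m(1+\epsilon s)^m+\gamma(s+\epsilon)^{m-1}\\
&\qquad=(1+\epsilon s)^m(s+\epsilon)^{m-1}(s+\gamma)(1-E),
\end{aligned}
\]
so it is Hurwitz. The transfer function from $-\nu$ to $\xi_1$ is
\[
\frac{\gamma}{s+\gamma}\,q_2^m\,(1-E)^{-1}.
\]
Expanding $(1-E)^{-1}$ shows that its impulse response is $\varphi_0+\varphi_1$, where $\varphi_0\ge0$, $\int\varphi_0=1$ and $\int|\varphi_1|\le1/(2k)$.

Suppose that $d=0$ and $X(0)=(a,0,\dots,0)$. Then $X-X(0)$ solves (\ref{lin}) from the zero state with $a+\nu$ in place of $\nu$. Therefore
\[
\xi_1(\tau)=a\Big(1-\int_0^\tau\varphi_0\Big)-\varphi_0*\nu-\varphi_1*(a+\nu),
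\]
and $|\xi_1(\tau)|\le(1+1/k)\max\{|a|,\|\nu\|\}$.

For varying $\gamma$, fix $\tau$ and freeze the gain at $\gamma(\tau)$. At each time $\tau_1\le\tau$ this adds to $d_m$ a term bounded by a constant times $(\tau-\tau_1)\|\gamma'\|\|X\|$. The frozen system matrices form a compact set of Hurwitz matrices, so their exponentials have a common decaying exponential bound. Variation of constants gives (\ref{la}). It also bounds the response to $\xi_2(0),\dots,\xi_m(0)$, $d$ and the added term by the second line of (\ref{lb}). Superposition gives (\ref{lb}). $\hfill\blacksquare$

\subsection{Control Objective}
Given only $n$ and $\beta$, and starting with $|e(0)|<\beta(0)$, the controller must keep $|e(t)|<\beta(t)$ on $[0,T)$ for every plant. This prescribes the transient and forces $e\to0$. It should also keep $x$ and $u$ bounded for as many plants as possible. A successful closed-loop solution is itself a comparison trajectory, so $c^*\le1$ is necessary.

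\section{Motivating Example}
The limits of any design already appear in the system
\begin{equation}\label{ex}
\dot x_1=\theta(t)+x_2,\quad \dot x_i=x_{i+1}\ (1<i<n),\quad\dot x_n=u,
\end{equation}
with $r=0$, $x(0)=0$, and piecewise continuous $\theta$ satisfying $|\theta|\le1$. A \emph{causal controller} for a class of such $\theta$ assigns to each member a locally bounded measurable input on $[0,T)$. Parameters that agree on $[0,t)$ must receive inputs that agree on $[0,t)$. The controller is thus deterministic, but it may use the model and measure $\theta$.

\begin{theorem}\label{th:lim}
Let $n\ge2$ and let $\beta$ be any performance function. No causal controller for (\ref{ex}) has any one of the following properties.
\begin{itemize}
\item[(a)] It achieves $|e|<\beta$ with bounded $u$ whenever $c^*\le1/2$.
\item[(b)] For some $c\in(0,1]$ and some $\Phi:[0,\infty)\to[0,\infty)$, it achieves $|e|<\beta$ and $\limsup|u|\le\Phi(M)$ whenever a comparison trajectory has $\limsup|x_1^*|/\beta\le c$ and $\limsup|u^*|\le M$.
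\item[(c)] With $T=\infty$, it achieves $e\to0$ with bounded $u$ whenever a comparison trajectory has $x_1^*\to0$.
\end{itemize}
\end{theorem}

\textit{Proof:} Suppose that such a controller exists. We build $\theta$ in stages, in reaction to the input. Each provisional $\theta$, in which the current stage is the last, belongs to the class in question. In (a) and (b) this is because it vanishes near $T$. By causality, the response to it agrees with the response to the final $\theta$ until the two parameters differ.

Put $\Theta(t)=\int_0^t\theta$. Every smooth function $p$ gives a solution of the differential equations in (\ref{ex}), namely
\begin{equation}\label{p}
x_1^*=\Theta-p,\quad x_i^*=-p^{(i-1)}\ (i\ge2),\quad u^*=-p^{(n)}.
\end{equation}
Fix a smooth nondecreasing $\psi$ that vanishes on $(-\infty,-1]$, is convex on $(-\infty,0]$, and satisfies $\psi(s)+\psi(-s)=1$. For $|s|\le1$ it differs from the unit step by at most $(1-|s|)/2$.

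Let $w_0=1/(4nH)$. Choose increasing times $t_j\to T$, write $h_j=h(t_j)$ and $\beta_j=h_j^n$, and require the windows
\[
I_j=[t_j-w_0h_j,\ t_j+w_0h_j]\subset(0,T)
\]
to be disjoint. On $I_j$ we have $3\beta_j/4\le\beta\le4\beta_j/3$. A \emph{kick} of height $A$, with $|A|\le2\beta_j$, is a pulse $\theta=Ah_j^{-3/2}$ of duration $h_j^{3/2}$ in the right half of $I_j$. In (a) and (b), $\theta=0$ outside the kicks. By starting late we make all $h_j$ as small as needed. In particular $|\theta|\le2h_j^{n-3/2}\le1$.

Suppose that $|e|<\beta$, and that $|u|\le U$ from the left end of $I_j$ up to a time $t$ in its right half. Then
\begin{equation}\label{drift}
|x_2|\le D(U)\beta_j/h_j\quad\text{on }[t_j,t],
\end{equation}
with $D(U)>0$ independent of $j$. Indeed, $x_1^{(n)}=u$ on the left half of $I_j$. There the polynomial $\sum_i x_i(t_j)(\cdot-t_j)^{i-1}/(i-1)!$ is therefore bounded by $(4/3+U)\beta_j$. Equivalence of norms on polynomials of degree less than $n$ gives $x_i(t_j)=O(h_j^{n+1-i})$. Integrating the last $n-1$ equations of (\ref{ex}) gives (\ref{drift}).

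(a) At each $t_j$ apply a kick of height $A_j=\pm(1+h_j^{1/4})\beta_j$, with the sign chosen so that $A_jx_1(t_j)\ge0$. In (\ref{p}) take
\[
p(t)=\sum_jA_j\psi(s_j),\qquad s_j=\frac{t-t_j}{w_0h_j}.
\]
This is a comparison trajectory, and $x_1^*=0$ outside the windows. On $I_j$ outside the kick,
\[
|x_1^*|\le|A_j|(1-|s_j|)/2,\qquad\beta\ge(1-|s_j|)\beta_j.
\]
During the kick $0\le s_j\le h_j^{1/2}/w_0$, so $|x_1^*|\le|A_j|\psi(s_j)=(1/2+o(1))\beta$. Thus $c^*\le1/2$, and the controller must achieve $|e|<\beta$ and $|u|\le U$ for some $U$. At the end of the $j$th kick, (\ref{drift}) gives
\[
|x_1|\ge\big(1+h_j^{1/4}-D(U)h_j^{1/2}\big)\beta_j,
\]
whereas $\beta\le(1+Hh_j^{1/2})^n\beta_j$. This is a contradiction for large $j$.

(b) Take an integer $N\ge8/c$. For $l=1,\dots,N$ define successively
\[
M_l=(4/w_{l-1})^n\sup|\psi^{(n)}|,\qquad U_l=\Phi(M_l)+1,
\]
\[
w_l=\min\{w_{l-1}/4,\ 1/(ND(U_l))\}.
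\]
Arrange that $h_j^{1/2}\le w_N/4$ for all $j$. For $l\le N+1$ put $t_{j,l}=t_j+(w_1+\dots+w_{l-1})h_j$, which is at most $t_j+w_0h_j/3$.

In window $j$ apply kicks of height $c\beta_j/2$ at $t_{j,1},t_{j,2},\dots$. After kick $l$, test whether $|u|\le U_l$ from the left end of $I_j$ up to $t_{j,l+1}$. Stop at the first failed test, and call its number $l_j$. Some test with $l\le N$ must fail. Otherwise, by (\ref{drift}), $x_1$ would increase by at least
\[
Nc\beta_j/2-\sum_{l=1}^ND(U_l)w_l\beta_j\ge3\beta_j,
\]
while the funnel allows less than $8\beta_j/3$.

In (\ref{p}) take
\[
p(t)=\sum_j\sum_{l=1}^{l_j}\frac{c\beta_j}{2}\,\psi\Big(\frac{4(t-t_{j,l})}{w_{l_j-1}h_j}\Big).
\]
The transition intervals of these terms are disjoint and lie in the windows, and each contains its kick. Hence $|x_1^*|\le c\beta$ everywhere, $|u^*|\le M_{l_j}$ on $I_j$, and $u^*=0$ elsewhere. For $\bar l=\limsup_jl_j$ we obtain $\limsup|u^*|\le M_{\bar l}$. But test $\bar l$ fails infinitely often, so $\limsup|u|\ge\Phi(M_{\bar l})+1$.

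(c) Now let stage $j$ begin at a new time $t_j$, with $t_1=0$, and set $\Theta(t)=j^{1-n}\sin(j(t-t_j))$ in that stage. If it lasts forever, then $p=\Theta$ in (\ref{p}) gives a comparison trajectory with $x_1^*=0$. The controller must then achieve $x_1\to0$.

We have $(x_1-\Theta)^{(n)}=u$. Taking $n$th differences with step $\pi/j$ at late crests of $\Theta$ gives
\[
2^nj^{1-n}\le(\pi/j)^n\sup_{t\ge t_j}|u|.
\]
We can thus end the stage at some $t_{j+1}\ge t_j+1$, after a whole number of periods, with $\sup_{[t_j,t_{j+1}]}|u|\ge(2/\pi)^nj/2$. For the final $\theta$ the input is unbounded. Yet $p=0$ gives a comparison trajectory with $x_1^*=\Theta\to0$. $\hfill\blacksquare$

\begin{remark}
Part (c) shows that feasibility alone does not suffice for a universal zero-error design. A prescribed rate supplies the missing information. Parts (a) and (b) identify the target that remains: boundedness for all plants with $c^*<1/2$, without a bound in terms of $u^*$.
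\end{remark}

\section{Design for General Time-Varying Systems}\label{sec:design}
The controller makes successive \emph{attempts}, the first starting at $t=0$. Each has a label $(k,\varsigma_2,\dots,\varsigma_n)$, where $k\ge2$ is an integer and $\varsigma_m=\pm1$. Labels are read from a fixed sequence in which every label occurs infinitely often. The attempt uses
\begin{equation}\label{const}
\begin{aligned}
&C=C_k,\qquad\Lambda=\max\{3kC^2,\ nH,\ \sup\beta\},\\
&K=\Lambda^{2n},\qquad R=\Lambda^{4n}.
\end{aligned}
\end{equation}
It passes through Steps $1,\dots,n$ in time. From now on $t_m$ denotes the start of its Step $m$.

\textit{Step 1:} Apply (\ref{casc}) with $m=1$, $\chi=r$ and
\[
\rho(t)=\beta(t)\Lambda^{-\min\{\sigma(t)-\sigma(t_1),\,1\}}.
\]
This step is called \emph{settled} after one clock unit. From then on $|e|<\beta/\Lambda$.

\textit{Step $m$ $(m=2,\dots,n)$:} Apply (\ref{casc}) at level $m$ with $\rho=\beta$. Using the compensator (\ref{comp}), generate $\chi$ by
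\begin{equation}\label{ctrl}
\begin{aligned}
\dot\chi&=\varsigma_m\kappa J\zeta,&\chi(t_m)&=x_m(t_m),\\
\dot\zeta&=\lambda(F\zeta+Be/\beta),&\zeta(t_m)&=0,
\end{aligned}
\end{equation}
where the bandwidth is $\lambda=(\kappa/\beta)^{1/m}$. The gain $\kappa$ starts at
\[
\kappa(t_m)=\Lambda^mK\big(K/\beta(t_m)\big)^{1/(m-1)}>K.
\]
It obeys $\dot\kappa=-\lambda\kappa/\Lambda$ until it reaches $K$. It then stays at $K$, and the step is called settled. The initial value is chosen so that
\begin{equation}\label{jump}
\lambda(t_m)=\Lambda\big(K/\beta(t_m)\big)^{1/(m-1)}.
\end{equation}
For $m\ge3$ this is $\Lambda$ times the final bandwidth of Step $m-1$.

\textit{Passing to the next step:} Once Step $m<n$ has settled, its law is kept for a closed \emph{waiting interval} of at most one clock unit. Step $m+1$ starts at the first instant of this interval at which $|x_{m+1}|\le k$. If there is none, the attempt is aborted at the end of the interval. Step $n$ has no time limit.

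\textit{Supervision:} During Steps $m\ge2$ the attempt is also aborted as soon as
\begin{equation}\label{abort}
|e|\ge(1-1/k)\beta,\quad\text{or }|\zeta|\ge\Lambda,\quad\text{or }|\underline x_m|\ge R.
\end{equation}
This rule has priority. After any abort, the next attempt starts immediately.

\section{Stability Analysis}
\subsection{Existence and Transient Behavior}
In a Step $m\ge2$, let $\tau=\int_{t_m}^t\lambda$ and let a prime denote $d/d\tau$. Since $\kappa\ge K\ge\beta$,
\begin{equation}\label{lam}
\lambda\ge(K/\beta)^{1/n}=\Lambda^2/h\ge1.
\end{equation}
Thus $\ln\kappa$ falls by at least $\Lambda$ per clock unit until the step settles. Every step other than Step $n$ therefore lasts a finite clock time.

Within each step the closed loop is measurable in time and locally Lipschitz in the state on the domain $|z_i|<1$, and it starts in that domain. The hypotheses of Lemma~\ref{lem:casc} hold on every part of the step that ends before $T$. For Step 1 this follows from Assumption 1. In the other steps, $\underline x_m$ and $\zeta$ are bounded until (\ref{abort}) occurs, and hence so are $\chi=x_m-\beta z_m$ and $\dot\chi$. The solution therefore stays in a compact subset of the domain and continues uniquely to the end of the step, with bounded input on each such part.

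In Step 1 we have $|e|<\rho\le\beta$. A later step is either aborted at once or satisfies $|e|\le(1-1/k)\beta$. So every attempt starts with $|e|<\beta$, as Step 1 requires. Each attempt lasts at least one clock unit and has at most $n$ steps. Switching times cannot accumulate before $T$, and $|e|<\beta$ holds on all of $[0,T)$.

\subsection{An Attempt That Is Never Aborted}
We first record two properties of the gain schedule. By (\ref{const}) and (\ref{lam}), $|(\ln\beta)'|\le nH/\Lambda^2\le1/\Lambda$. Also $|(\ln\kappa)'|\le1/\Lambda$. Since
\[
\ln(\beta\lambda^{i-1})=\tfrac{i-1}{m}\ln\kappa+\big(1-\tfrac{i-1}{m}\big)\ln\beta,
\]
it follows that
\begin{equation}\label{slow}
\big|(\ln(\beta\lambda^{i-1}))'\big|\le1/\Lambda,\qquad1\le i\le m.
\end{equation}
The same identity with $i=m\ge2$ shows that $\beta\lambda^{m-1}$ does not increase while $\kappa>K$. It starts at $\Lambda^{m-1}K$ by (\ref{jump}), and it equals $K/\lambda$ after settling. Hence
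\begin{equation}\label{peak}
\beta\lambda^{m-1}\le\Lambda^{m-1}K.
\end{equation}
This bound does not depend on how narrow the funnel has become.

Now assume $c^*<1/2$. Fix $c<1/2$ and a comparison trajectory such that $\nu=(x_1^*-r)/\beta$ satisfies $|\nu|\le c$ near $T$. Put $\tilde x=x-x^*$, and let $f_i^*,g_i^*$ be the values of $f_i,g_i$ along $x^*$. Define
\[
G_1=1,\qquad G_{i+1}=G_ig_i^*\quad(1\le i<n).
\]
By Assumptions 1 and 2, $\dot x^*$ is bounded, and each $G_i$ is Lipschitz, bounded, and bounded away from zero. Choose the label with $\varsigma_m=\operatorname{sgn}G_m$ and with $k$ so large that
\begin{equation}\label{label}
|x^*|,|\dot x^*|\le k-1,\quad\frac1k\le|G_i|\le k,\quad c+\frac{2n}{k}\le\frac12.
\end{equation}
We show that an attempt with this label is never aborted if it starts late enough. Here ``late enough'' and all $o(1)$ terms depend only on the plant, $\beta$, $x^*$ and $k$. They do not depend on the state at which the attempt starts.

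\textit{Scaled equations.} In Step $m\ge2$ define
\begin{equation}\label{xi}
\xi_i=\frac{G_i\tilde x_i}{\beta\lambda^{i-1}}\ \ (i<m),\qquad\xi_m=\frac{G_m(\chi-x_m^*)}{\beta\lambda^{m-1}}.
\end{equation}
Then $e/\beta=\xi_1+\nu$. For $i<m$ we have $\dot{\tilde x}_i=g_i^*\tilde x_{i+1}+\Delta_i$, where
\[
\Delta_i=f_i-f_i^*+(g_i-g_i^*)x_{i+1}.
\]
Until an abort $|\underline x_m|\le R$, so $|\Delta_i|\le L|\underline{\tilde x}_i|$, with $L$ depending only on the plant and $R$. Using $x_m=\chi+\beta z_m$ and $\kappa=\beta\lambda^m$, we find that $(\xi,\zeta)$ solves (\ref{lin}) with $\gamma=|G_m|$ and
\begin{equation}\label{d}
\begin{aligned}
d_i&=\omega_i\xi_i+\frac{G_i\Delta_i}{\beta\lambda^i}+\mathbf 1_{\{i=m-1\}}\frac{G_mz_m}{\lambda^{m-1}},\quad i<m,\\
d_m&=\omega_m\xi_m-\frac{G_m\dot x_m^*}{\kappa},\\
\omega_i&=\frac{\dot G_i}{\lambda G_i}-(\ln(\beta\lambda^{i-1}))'.
\end{aligned}
\end{equation}
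By (\ref{lam}), $1/\lambda=o(1)$, and we may assume $\lambda\ge k$. Thus $\gamma'=o(1)$, and $|\omega_i|\le1/\Lambda+o(1)$ by (\ref{slow}). The terms containing $\Delta_i$, $z_m$ and $\dot x_m^*$ are bounded by $k^2L|\xi|/\lambda$, $k/\lambda$ and $k^2/K\le1/(2\Lambda)$, respectively. For a late enough attempt this gives
\begin{equation}\label{delta}
\delta\le(2\|X\|+1)/\Lambda.
\end{equation}

\textit{Induction over the steps.} Let $a_m=c+2m/k\le1/2$. We claim that Step $m$ is reached, that (\ref{abort}) does not occur in it, and that
\begin{equation}\label{ind}
|\tilde x_1|\le a_m\beta,\qquad|G_i\tilde x_i|\le2C\beta\lambda^{i-1}\quad(2\le i\le m)
\end{equation}
throughout the step. For $m=1$ the estimate is claimed only after settling. It then holds because $|\tilde x_1|\le(c+1/\Lambda)\beta$.

Suppose that the claim holds for $m-1$ and that Step $m$ is reached. At $t_m$ we have $\zeta=0$ and $|\xi_1|\le a_{m-1}$. For $2\le i<m$, the jump (\ref{jump}) of the bandwidth and (\ref{ind}) give $|\xi_i|\le2C/\Lambda$. Finally, $|\chi|=|x_m|\le k$ gives
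\[
|\xi_m|\le\frac{2k^2}{\Lambda^{m-1}K}\le\frac1\Lambda.
\]
In particular $|X(0)|\le1/2$.

As long as $\|X\|\le C$, (\ref{delta}) gives $\delta\le3C/\Lambda\le1/2$, and (\ref{la}) then gives $|X|\le C/2$. By continuity, $|X|\le C/2$ throughout the step, including its last instant if it has one. Now (\ref{lb}) yields
\[
|\xi_1|\le(1+1/k)a_{m-1}+3C^2/\Lambda\le a_m.
\]
Together with $|G_m(x_m-\chi)|\le k\beta\le\beta\lambda^{m-1}$, this proves (\ref{ind}). Since $2kC\le\Lambda$, it also proves
\begin{equation}\label{dev}
|\underline{\tilde x}_m|\le\Lambda\beta\lambda^{m-1}.
\end{equation}
By (\ref{peak}) and (\ref{label}),
\[
\begin{aligned}
&|e|/\beta\le a_n+c\le1-2n/k,\\
&|\zeta|\le C/2<\Lambda,\qquad|\underline x_m|\le k+\Lambda^{3n}<R.
\end{aligned}
\]
Hence (\ref{abort}) does not occur.

It remains to show that Step $m+1$ is reached for $1\le m<n$. On the waiting interval
\begin{equation}\label{wait}
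|\underline{\tilde x}_m|\le\Lambda Kh^{n/m}.
\end{equation}
For $m\ge2$ this follows from (\ref{dev}) and $\kappa=K$, and for $m=1$ from (\ref{ind}). Suppose that $|x_{m+1}|>k$ for the whole clock unit. Then $\tilde x_{m+1}$ has constant sign and $|\tilde x_{m+1}|>1$. In
\[
\dot{\tilde x}_m=g_m\tilde x_{m+1}+\big[f_m-f_m^*+(g_m-g_m^*)x_{m+1}^*\big]
\]
the bracket is $o(1)$ by (\ref{wait}). Let $h_0$ be the value of $h$ at the start of the interval. Then $\tilde x_m$ changes by at least $\frac12h_0\exp(-H)\inf|g_m|$. But (\ref{unit}) and (\ref{wait}) bound this change by $O(h_0^{n/m})$, and $n/m>1$. This is impossible for a late enough attempt, which closes the induction.

\subsection{Boundedness and Convergence}
If there were infinitely many attempts, their starting times would tend to $T$. One with the label (\ref{label}) would then start late enough and never be aborted, a contradiction. So there is a last attempt. Whatever its label, it reaches Step $n$ and remains there. In that step $x$ and $\zeta$ are bounded because (\ref{abort}) never occurs, and hence so are $\chi$ and $\dot\chi$. Lemma~\ref{lem:casc} with $m=n$ and $t'=T$ bounds $u$. The finitely many earlier steps were covered in Section V-A.

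Next let $x^*$ be any comparison trajectory with $x_1^*-r=O(\beta)$. For the analysis only, use (\ref{xi}) with $m=n$, with $x_n$ in place of $\chi$, and with $\lambda=\mu/h$ for a constant $\mu$. Since $\dot{\tilde x}_n$ is bounded, the computation behind (\ref{d}) gives
\[
\xi'=A\xi+d,\qquad|d|\le(nH/\mu+o(1))|\xi|+O(1),
\]
where $A$ is the upper shift matrix. Moreover, $\xi_1$ is bounded. Choose a vector $\ell$ such that $A_0=A-\ell[1,0,\dots,0]$ is Hurwitz, and write $\xi'=A_0\xi+\ell\xi_1+d$. For large $\mu$, a quadratic Lyapunov function of $A_0$ shows that $\xi$ is bounded. Hence $\tilde x_i=O(h^{n+1-i})$.

We have established the main result.

\begin{theorem}\label{th:main}
Let Assumptions 1 and 2 hold, let $\beta$ be a performance function, and let $|e(0)|<\beta(0)$. The controller of Section~\ref{sec:design}, which depends only on $n$ and $\beta$, has the following properties.
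\begin{itemize}
\item[(i)] The closed loop has a unique solution on $[0,T)$, with finitely many switchings on each compact subinterval, and $|e(t)|<\beta(t)$ for all $t$. In particular $e\to0$.
\item[(ii)] If $c^*<1/2$, switching stops, and $x$, $u$, $\chi$, $\zeta$ and $\kappa$ are bounded.
\item[(iii)] If $c^*<1/2$, then $x_i-x_i^*=O(\beta^{(n+1-i)/n})$ for $1\le i\le n$ and every comparison trajectory with $x_1^*-r=O(\beta)$. $\hfill\blacksquare$
\end{itemize}
\end{theorem}

By Theorem~\ref{th:lim}(a), no deterministic causal controller satisfies (i) and (ii) with $c^*\le1/2$ in place of $c^*<1/2$.

\subsection{Recurrent Data}
Let $T=\infty$. Call the data \emph{recurrent} if there is a sequence $s_j\to\infty$ such that
\[
\int_If_i(t+s_j,\underline x_i)\,dt\to\int_If_i(t,\underline x_i)\,dt
\]
for all $i<n$, all $\underline x_i$ and all bounded intervals $I\subset[0,\infty)$, and likewise for $g_1,\dots,g_{n-1}$ and $r$. Nothing is required of $f_n$ and $g_n$. In the parametric case this holds if $(\theta,r)$ is periodic or almost periodic. It also holds for almost every path of a uniformly bounded, measurable, stationary process $(\theta,r)$, by Poincar\'e recurrence in the weak-$*$ topology.

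\begin{theorem}\label{th:rec}
In the setting of Theorem~\ref{th:main}, let $T=\infty$ and let the data be recurrent. The following are equivalent.
\begin{itemize}
\item[(i)] Some initial state and some bounded input give a bounded solution with $e\to0$.
\item[(ii)] Some comparison trajectory has $x_1^*\equiv r$.
\item[(iii)] The controller of Section~\ref{sec:design} keeps $x$ and $u$ bounded.
\end{itemize}
\end{theorem}

\textit{Proof:} Statement (ii) gives $c^*=0$, so it implies (iii). By Theorem~\ref{th:main}(i), statement (iii) implies (i).

For the remaining implication we adapt the idea behind the necessity of the regulator equations \cite{IB}. Let $x^*$ be the solution in (i). Its translates $x^*(\cdot+s_j)$ are uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly on $[0,\infty)$ to a bounded Lipschitz function $\bar x$. Since $x_1^*-r\to0$, recurrence gives $\int_I\bar x_1=\int_Ir$ for every $I$. Thus $\bar x_1=r$.

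For $i<n$ we pass to the limit in the integral form of the $i$th equation on $I$. Replace the translated trajectory by a step function uniformly close to $\bar x$. By Assumption 1 the resulting error is small, uniformly for large $j$. Recurrence applies on each interval where the step function is constant. Hence $\bar x$ satisfies the first $n-1$ equations of (\ref{sys}). It satisfies the last one with the bounded input $(\dot{\bar x}_n-f_n)/g_n$, which proves (ii). $\hfill\blacksquare$

\begin{remark}
In the regulation problem of \cite{CA,YS,YWZS,YS2} with bounded $b$, the zero solution is a comparison trajectory, so $c^*=0$ for every $\beta$. Theorem~\ref{th:main} drives the whole state to zero with bounded input, at any exponential rate or as $t$ approaches a prescribed time. It uses neither the regressors, nor the radius of the parameter set, nor the sign of $b$.
\end{remark}

\begin{remark}
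In the parametric case, suppose that $r$ has $n$ bounded derivatives and that the parameters entering the $i$th equation have $n-i$. The recursion $x_1^*=r$, $x_{i+1}^*=\dot x_i^*-\phi_i^\top(\underline x_i^*)\theta$ then gives $c^*=0$. Smooth data are thus a special case, and no derivative bound has to be known.
\end{remark}

\begin{remark}
The controller is meant to settle what is achievable. Its transient input may be very large, and its factors $1/\beta$ and $\lambda$ grow as the funnel closes. We claim neither Lyapunov stability nor robustness to sensor noise. For $1/2\le c^*\le1$ the funnel is still enforced, but Theorem~\ref{th:main} does not decide whether the input is bounded for a particular plant.
\end{remark}

\section{Example}\label{sec:ex}
In place of a simulation we give exact calculations for the plant simulated in \cite{YS}, with the set point moved from $0$ to $1$:
\[
\dot x_1=\theta(t)x_1+x_2,\qquad\dot x_2=b(t)u,\qquad r\equiv1.
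\]
Here $T=\infty$, and $b$ is any bounded measurable function of constant sign with $\inf|b|>0$.

First let $\theta$ be bounded and periodic. A trajectory with $x_1^*\equiv1$ has $x_2^*=-\theta$. By Theorem~\ref{th:rec}, the controller keeps $x$ and $u$ bounded exactly when $\theta$ agrees almost everywhere with a Lipschitz function. In every other case, such as $\theta=2+\operatorname{sign}(\sin t)$, no method achieves zero error with bounded state and input.

Next let $\theta(t)=2+\sin t+\cos(\exp t)$ and $\beta(t)=\beta_0\exp(-t)$. The mismatched term persists and $\dot\theta$ is unbounded, so no bounded input keeps $x_1\equiv1$. Put $q(t)=\exp(-t)\sin(\exp t)$ and
\[
x_1^*=1+q,\qquad x_2^*=-(2+\sin t)-(1+\theta)q.
\]
The first equation holds and $\dot x_2^*$ is bounded. This is therefore a comparison trajectory, and $c^*\le1/\beta_0$.

Conversely, let $\hat x$ be any comparison trajectory with $\hat x_1-1=O(\beta)$. Take centered second differences with step $\pi\exp(-t)$ at times where $\sin(\exp t)=1$. The derivative of $\hat x_1-x_1^*$ is a Lipschitz function plus $O(\beta)$, so its second difference is $O(\exp(-2t))$. That of $q$ is $-(4+o(1))\exp(-t)$. Hence $\limsup|\hat x_1-1|\exp(t)\ge1$, and
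\[
c^*=1/\beta_0.
\]
For $\beta_0<1$ no bounded trajectory stays in the funnel. For $\beta_0>2$ the controller keeps the error in the funnel with bounded state and input, from every initial state with $|e(0)|<\beta_0$.

\section{Conclusion}
For strict-feedback systems satisfying Assumptions 1 and 2, one model-free controller enforces any vanishing funnel with Lipschitz $n$th root. It keeps the state and input bounded whenever the feasibility index is below $1/2$. Knowing the model and measuring the parameters would not raise this threshold for deterministic controllers. For recurrent data the controller succeeds whenever any input does.

Two extensions are left open. One is to virtual control coefficients that are merely measurable in time, for which the freezing argument of Lemma~\ref{lem:lin} fails. The other is to plants with unmeasured internal dynamics.

\end{document}
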